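# Approximating the Best Bounded-Memory Policy of a Few-State Dec-POMDP in Time Polylogarithmic in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an approximation scheme for the best stage-dependent sliding-window policy of a Dec-POMDP with nonnegative rewards. For a fixed number of states and joint windows, it comes within a factor $1-\varepsilon$ of the best such policy, in time polynomial in the model size, in $1/\varepsilon$, and in the *logarithm* of the horizon. It needs no assumption on mixing, observability or communication. It can also optimize over all incremental clusterings, if the numbers of clusters and observations are fixed. The scheme combines (1) a search over policy segments that double in length, (2) pruning by rounded transition matrices, and (3) a bound showing that the rounding errors grow only polylogarithmically with the horizon. Unless P = NP, the dependence on $1/\varepsilon$ cannot be made polylogarithmic. Under the exponential time hypothesis, the degree of the polynomial must grow with the number of states.

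## 1 Introduction

A decentralized partially observable Markov decision process (Dec-POMDP) models a team whose members act on private observations. Optimal planning is NEXP-hard, even approximately [Bernstein et al., 2002; Rabinovich et al., 2003]. Solvers for long horizons therefore bound the memory of the agents and discard most candidate policies. This paper asks how many candidates must be kept for the discarding to be provably harmless. For a fixed number of states and fixed memory, polylogarithmically many in the horizon suffice.

**Windows and pruned queues.** Koops et al. [2024] search over policies that depend on the stage and the last $k$ observations. Their algorithm PF-MAA\* expands at most $hL$ partial policies, where $h$ is the horizon and $L$ is a budget. It finds excellent policies on benchmarks, but has no guarantee relative to the best window policy. Example 1 shows that stage-wise pruning by a short-lookahead heuristic can lose almost everything.

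**The cost of a guarantee.** Let $d$ be the number of pairs of a state and a joint window. The classical route to a guarantee rounds the distribution over these pairs to a grid, as in Lovejoy [1991]. The errors of the $h$ stages add up, which leads to $(h/\varepsilon)^{O(d)}$ candidates for an error of $\varepsilon h$. Solving the infinite-horizon problem instead is not an option: its value cannot be approximated by any algorithm, even for one agent without observations [Madani et al., 2003]. We avoid both obstacles with three technical ingredients.

**Technical ingredient 1: Doubling.** We concatenate policy segments of nearly equal length. The search then has about $\log_2 h$ levels.

**Technical ingredient 2: Pruning by signature.** A segment induces a stochastic matrix and a reward vector. We round these to floating-point numbers, keeping every row sum equal to one, and retain one segment per result. Rounding a distribution can shift mass between parts of the model that never communicate. Rounding the rows of a matrix cannot.

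**Technical ingredient 3: Stability of long products.** Suppose that every entry of $h$ stochastic $d\times d$ matrices changes by a relative amount $\eta$, and that the matrices stay stochastic. The obvious bound on the relative change of the product is about $\eta h$. We bound it by about $\eta\cdot O(\log h)^{d-1}$, up to a negligible additive term.

**Contributions.** For nonnegative rewards and fixed $d$, we obtain a fully polynomial-time approximation scheme for the best window policy, with the horizon written in binary (Theorem 2). This improves the dependence on $h$ exponentially over any method that visits every stage. For models that change from stage to stage, the search takes $h\cdot\mathrm{polylog}(h)$ steps, at the price of a small additive error (Corollary 1). Theorem 3 gives conditional lower bounds on the dependence on $\varepsilon$ and $d$.

The guarantee is relative to the chosen class of bounded-memory policies. The exponent is large, and we do not claim a practical solver.

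### Related Work

Multi-agent A\* is due to Szer et al. [2005]. It was refined by clustering [Oliehoek et al., 2013] and by small steps [Koops et al., 2023]. Other solvers use memory-bounded dynamic programming [Seuken and Zilberstein, 2007] or occupancy states [Dibangoye et al., 2016; Peralez et al., 2025]. All of these build a policy stage by stage. Sinha et al. [2026] optimize memory-constrained policies by policy iteration.

Efficient approximations are known under structural assumptions. These include filter stability [Kara and Yüksel, 2022], observability [Golowich et al., 2023], observability with information sharing [Liu and Zhang, 2023], and a Doeblin condition [Chatterjee et al., 2026]. Those results compare with unrestricted policies. Ours restricts the policies and allows arbitrary dynamics. With a binary horizon and unboundedly many states, exact planning is EXPTIME-complete already for MDPs [Balaji et al., 2019].

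Our tools have precedents. Trimming a dynamic program by rounding goes back to Ibarra and Kim [1975], and Zwick [2002] combines rounding with repeated squaring for shortest paths. O'Cinneide [1993] proves entrywise stability for the stationary distribution of a single Markov chain.

The closest technical work is on the *coin problem* for bounded-width branching programs [Brody and Verbin, 2010; Steinberger, 2013] and the related Fourier bounds [Chattopadhyay et al., 2018]. Polylogarithmic sensitivity, and its proof by random restrictions that reduce the width, come from that literature. Lemma 2 adapts the argument to arbitrary stochastic matrices and relative errors. To our knowledge, the resulting planning algorithm is new. Our lower bounds use the repeated rare tests of Condon and Lipton [1989].

## 2 Problem Statement

**Definition 1 (Dec-POMDP).** A Dec-POMDP has agents $1,\dots,n$, a finite state set $\mathcal S$, and an initial belief $b$. Agent $i$ has finite sets $\mathcal A_i$ of actions and $\mathcal O_i$ of observations. In state $s$, the joint action $\mathbf a$ earns $R(s,\mathbf a)$ and leads to $s'$ with probability $T(s'\mid s,\mathbf a)$. A joint observation $\mathbf o$ is then drawn with probability $O(\mathbf o\mid\mathbf a,s')$, and each agent sees its own component.

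All numbers are rational, and rewards are scaled to lie in $[0,1]$. Signed rewards can be shifted first. Our relative error $\varepsilon$ then gives an additive error of at most $\varepsilon h(R_{\max}-R_{\min})$.

**Definition 2 (Rules and policies).** Each agent $i$ has a finite set $C_i$ of *clusters*, one of which is initial. A *rule* gives each agent an action map $C_i\to\mathcal A_i$ and an update map $C_i\times\mathcal O_i\to C_i$. Given a set $\mathcal R$ of $K$ allowed rules, a *policy* is a word $\pi\in\mathcal R^h$, with one rule per stage.

We write $V_\pi$ for the expected total reward of $\pi$, and put $V^*=\max_{\pi\in\mathcal R^h}V_\pi$. An *extended state* consists of a state and one cluster per agent. Their number is $d=|\mathcal S|\prod_i|C_i|$. We regard $b$ as a row vector over extended states.

> **Problem statement:** Given a Dec-POMDP, a rule set $\mathcal R$, a horizon $h$ in binary, and $\varepsilon\in(0,1)$, find a description of a policy $\pi\in\mathcal R^h$ and a number $U$ such that
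> $$(1-\varepsilon)U\le V_\pi\le V^*\le U.$$

We write $N$ for the total bit length of the model, $h$ and $\varepsilon$.

**Sliding window memory.** Take $C_i=\mathcal O_i^k$, with the initial window filled by a fixed observation. Allow all rules whose update maps shift the window. This gives exactly the window policies of Koops et al. [2024]. Here $K\le(\prod_i|\mathcal A_i|)^d$.

**Free clusters.** Take $C_i=\{1,\dots,m\}$ and allow all rules. This covers every incremental clustering with at most $m$ clusters per agent and stage, so the clustering is optimized along with the actions.

For some models, $V^*$ is the unrestricted optimum. Examples are models without observations, and Dec-MDPs with independent transitions and observations, where the current local state is sufficient [Goldman and Zilberstein, 2004].

## 3 Segments and Signatures

We first explain why we do not prune by heuristic value.

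**Example 1.** Consider a stage-wise form of queue pruning that keeps the $L$ best partial policies at each stage. The heuristic plans $r\ge1$ further stages exactly. For the remaining stages it adds either the maximum reward or the MDP value. Put $t_0=\lceil\log_2L\rceil+1$ and $\theta=1/(4(t_0+r))$, and let $h\ge t_0+r$.

There is one agent with actions $0$ and $1$ and no observations. The first stage pays nothing. If the first action is $0$, every later stage pays $1/2$. Otherwise the agent enters a game that pays $1$ per stage, in which each action guesses a fresh hidden fair bit. A wrong guess ends all rewards with probability $2\theta$.

The game survives $t_0+r$ stages with probability at least $3/4$, and an agent that sees the state never loses it. During the first $t_0$ stages, both heuristics therefore rank every policy in the game above every other policy. After $t_0$ stages, such policies fill the queue. The result has value at most $1/\theta=4(t_0+r)$, whereas $V^*\ge(h-1)/2$. A constant-factor guarantee thus requires $r+\log L=\Omega(h)$.

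**Summaries.** A *segment* is a nonempty word over $\mathcal R$. Its *summary* is a pair $(P,u)$. The matrix $P$ gives the transition probabilities between extended states over the segment. The entry $u(x)$ is the expected reward over the segment when starting from $x$. Concatenation corresponds to the associative product
$$(P,u)\circ(P',u')=(PP',\;u+Pu').$$
We use the word summary for any pair of a stochastic matrix and a nonnegative vector. Its *value* is $bu$.

**Rounding.** Fix positive integers $p$ and $q$. For $y\ge0$, let $\mathrm{fl}(y)=0$ if $y<2^{-q}$. Otherwise, let $\mathrm{fl}(y)$ be $y$ rounded down to $p$ binary digits after its leading one.

To obtain $\mathrm{round}(P,u)$, select the first largest entry in each row of $P$. Apply $\mathrm{fl}$ to all other entries of $P$ and to all entries of $u$. Then set the selected entries so that each row sums to one.

**Definition 3 (Signature).** The *signature* of a single rule is its rounded summary. A segment $\pi$ of length $\ell\ge2$ is split as $\pi'\pi''$, with lengths $\lceil\ell/2\rceil$ and $\lfloor\ell/2\rfloor$. Its signature is
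$$\mathrm{sig}(\pi)=\mathrm{round}\big(\mathrm{sig}(\pi')\circ\mathrm{sig}(\pi'')\big).$$
We write $\hat V_\pi$ for the value of $\mathrm{sig}(\pi)$.

**Definition 4 (Closeness).** Two summaries are *$(\eta,\zeta)$-close* if all corresponding entries $y,\tilde y$ satisfy $|y-\tilde y|\le\eta\min(y,\tilde y)+\zeta$.

Put $J=\lceil\log_2h\rceil$.

**Lemma 1.** *Every summary is $(d2^{-p},d2^{-q})$-close to its rounding. The number of different signatures of segments of length at most $h$ is at most*
$$L=d^d\big(1+(q+J+1)2^p\big)^{d^2}.$$

The count is linear in $q$ inside the bracket, but exponential in $p$. A bound that adds up the errors of all stages would force $2^p\ge h$. The next section shows that $2^p=\mathrm{polylog}(h)$ is enough.

## 4 Stability of Long Products

A change to a row of a stochastic matrix only moves mass between successors of one state. Its effect depends on how much the values of these successors differ. The following lemma bounds the sum of these differences along a run.

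**Lemma 2.** *Let $X_0,\dots,X_\ell$ be a Markov chain on $d$ states, with arbitrary time-dependent transition matrices. Let $\varphi$ map states to $[0,1]$. Put $Z_t=\mathbb E[\varphi(X_\ell)\mid X_t]$ and $\mu=\mathbb E\,\varphi(X_\ell)$. For every $\delta\in(0,1]$ and every integer $\lambda\ge2$ with $2^\lambda\ge4\ell^2/\delta$,*
$$\sum_{t=1}^{\ell}\mathbb E|Z_t-Z_{t-1}|\le4(13\lambda)^{d-1}(\mu+\delta).$$

The intuition is that a random step gives two states a chance to merge, which leaves at most $d-1$ possible states. With high probability, only $O(\lambda)$ unpredictable moves occur between consecutive merges. Each additional state therefore costs a factor $O(\lambda)$.

From now on, fix $\delta\in(0,1]$ and put
$$\lambda=\lceil\log_2(4h^4/\delta)\rceil,\qquad\Lambda=4(13\lambda)^{d-1}.$$

**Lemma 3.** *Take two sequences of $\ell\le h$ summaries, with all reward entries in $[0,h]$. Suppose that corresponding summaries are $(\eta,\zeta)$-close, where $\zeta\le\eta\delta/(2dh^3)$. Then the values $V$ and $\tilde V$ of the two products satisfy*
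$$e^{-2\eta\Lambda}\le\frac{\tilde V+\delta}{V+\delta}\le e^{2\eta\Lambda}.$$

We choose
$$p=\lceil\log_2(8d\lambda\Lambda/\varepsilon)\rceil,\qquad q=p+\lambda+d.$$
Applying Lemma 3 once for each level of the recursion in Definition 3 gives:

**Theorem 1.** *For every initial belief and every policy $\pi\in\mathcal R^h$,*
$$e^{-\varepsilon/4}\le\frac{\hat V_\pi+\delta}{V_\pi+\delta}\le e^{\varepsilon/4}.$$
*The number of signatures is at most $L=\lambda^{O(d^3)}\varepsilon^{-O(d^2)}$. Both statements also hold if the model changes from stage to stage.*

The bound $L$ does not depend on the probabilities or rewards of the model. The proofs are in App. A and App. B.

## 5 Pruned Doubling Search

For each needed length $\ell$, the algorithm builds a table $Q_\ell$ of signatures. Each entry records one segment with that signature.

**Algorithm 1: Pruned doubling search**

1. For each rule, insert its signature into $Q_1$, unless it is already present.
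2. Process the lengths $\ell\ge2$ of the form $\lfloor h/2^j\rfloor$ or $\lceil h/2^j\rceil$ in increasing order. For all $x\in Q_{\lceil\ell/2\rceil}$ and $y\in Q_{\lfloor\ell/2\rfloor}$, compute $\mathrm{round}(x\circ y)$. If it is new, insert it into $Q_\ell$ with pointers to $x$ and $y$. Otherwise, prune it.
3. Select an entry of $Q_h$ of largest value $\hat V$. Return its policy and $U=(\hat V+\delta)/(1-\varepsilon/4)$.

The policy is returned as a table of pointers. An agent finds the rule for a given stage by following at most $J$ of them.

If $V^*$ is positive, then some reward can be collected within $d$ stages. This gives a lower bound on $V^*$ that is independent of $h$, and lets us absorb $\delta$ into the relative error.

**Theorem 2.** *For every Dec-POMDP with rewards in $[0,1]$, the problem of Section 2 can be solved deterministically in time*
$$K\cdot(dN/\varepsilon)^{O(d^3)}.$$
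*For sliding windows with fixed $d$, this is polynomial in the model size, $\log h$ and $1/\varepsilon$. The same holds for free clusters if $d$ and the numbers of observations are fixed.*

Theorem 1 approximates every policy, and its parameters do not depend on the numbers in the model. This has further consequences.

**Corollary 1.** *Let rewards lie in $[0,1]$, and let $L$ be as in Theorem 1.*

1. *For a stage-dependent model, $O(h(K+L^2))$ products and roundings yield a policy with $V_\pi\ge(1-\varepsilon)V^*-\delta$.*
2. *If $R$ is a cost, an entry of $Q_h$ of smallest value gives a policy of cost at most $(1+\varepsilon)\min_{\pi\in\mathcal R^h}V_\pi+\delta$.*
3. *For a rational discount factor $\gamma\in(0,1)$ and fixed $d$, the best infinite sequence of rules can be approximated within a factor $1-\varepsilon$. The time is polynomial in $K$, $1/\varepsilon$, and the bit lengths of the model and $\gamma$.*
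4. *Fix $h,\varepsilon,\delta$ and the sets of states, actions, observations, clusters and rules. There is one list of at most $L^{K+1}$ policies that contains, for every model on these sets, a policy with $V_\pi\ge(1-\varepsilon)V^*-\delta$.*

Part 1 has the same form as the budget of PF-MAA\*, with a polylogarithmic amount of work per stage. Part 4 parallels the policy nets that Wang et al. [2020] construct for fully observable MDPs.

**An admissible heuristic.** The tables do not depend on $b$. Step 3 can therefore be applied to the distribution reached after any number of stages, using the table for the remaining horizon. This gives an admissible heuristic for A\* over the rules in $\mathcal R$. If the best continuation has value $v$, the heuristic is at most $(v+\delta)/(1-\varepsilon/2)$.

## 6 Lower Bounds

Theorem 2 is polynomial in $1/\varepsilon$, and its degree depends on $d$. Neither feature can be removed under standard assumptions.

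**Theorem 3.** *Consider the problem of Section 2 for one agent with one observation and one cluster, so that $d=|\mathcal S|$.*

1. *Unless P = NP, it cannot be solved in time polynomial in $N$ and $\log(1/\varepsilon)$, even for $d=6$.*
2. *Under the exponential time hypothesis (ETH), there is $c>0$ such that, for every sufficiently large fixed $d$, it cannot be solved in time $O(N^{cd})$, even for $\varepsilon=1/2$.*

Both parts use one construction, given in App. C. The agent repeatedly proposes a solution to a system of equations. Each proposal is tested with a tiny probability, and the long horizon makes the outcome of these tests decisive.

## 7 Conclusion

For a fixed number of states and fixed memory, the best bounded-memory policy can be approximated in time polylogarithmic in the horizon, whatever the dynamics. The reason is that long products of small stochastic matrices tolerate coarse relative rounding.

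Two questions remain open. Under ETH, the best degree of the polynomial lies between $\Omega(d)$ and $O(d^3)$. We also do not know whether a similar scheme exists for unrestricted policies in POMDPs with a fixed number of states.

# Appendix

- Appendix A proves the stability lemmas (Sec. 4).
- Appendix B analyzes signatures and the algorithm (Secs. 3–5).
- Appendix C proves the lower bounds (Sec. 6).

## A Stability

### Proof of Lemma 2

Let $W$ be the sum in the lemma, and put $\Lambda_d=4(13\lambda)^{d-1}$. We prove the slightly stronger bound
$$W\le(\Lambda_d-4)(\mu+\delta)$$
by induction on $d$, with $\lambda$ and $\delta$ fixed. If $d=1$ or $\ell=0$, then $W=0$. So let $d\ge2$ and $\ell\ge1$.

Write $P_1,\dots,P_\ell$ for the transition matrices. Put $v_t=P_{t+1}\cdots P_\ell\,\varphi$, so that $Z_t=v_t(X_t)$.

**Random maps.** Draw $F_t(x)$ from $P_t(x,\cdot)$, independently for all $t$ and $x$, and independently of $X_0$. We realize the chain as $X_t=F_t(X_{t-1})$.

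Let $c_t$ be the probability that $F_t$ is not injective. Let $\sigma_t(x)$ be a most likely successor of $x$ under $P_t$. Given the other $d-1$ values of $F_t$, at most one value of $F_t(x)$ makes the map injective. Hence
$$P_t(x,\sigma_t(x))\ge1-c_t\qquad\text{for every }x.\tag{1}$$

**Random restriction.** Mark each step $t\in\{1,\dots,\ell\}$ independently with probability $1/2$. Let $\omega$ consist of the marks and the maps $F_t$ of the marked steps.

Given $\omega$, the process $X$ is a Markov chain. Its matrix $P_t^\omega$ is the 0–1 matrix of $F_t$ if $t$ is marked, and $P_t$ otherwise. Put
$$v_t^\omega=P^\omega_{t+1}\cdots P^\omega_\ell\,\varphi,\qquad Y_t=v_t^\omega(X_t).$$
Given $\omega$, the process $Y$ is a martingale with values in $[0,1]$. Its mean $\mu^\omega$ satisfies $\mathbb E\mu^\omega=\mu$.

**Claim 1.** $W\le2\,\mathbb E\sum_{t\text{ unmarked}}|Y_t-Y_{t-1}|$.

*Proof.* If $t$ is unmarked, then
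$$Y_t-Y_{t-1}=v_t^\omega(X_t)-(P_tv_t^\omega)(X_{t-1}).$$
The vector $v_t^\omega$ depends only on steps after $t$. It is therefore independent of the triple formed by $X_{t-1}$, $X_t$ and the mark of $t$. Its mean is $v_t$, so averaging the right-hand side over $v_t^\omega$ gives $Z_t-Z_{t-1}$.

The mark of $t$ is independent of $X$. Jensen's inequality now gives
$$\mathbb E\big[|Y_t-Y_{t-1}|\,\mathbf 1(t\text{ unmarked})\big]\ge\tfrac12\,\mathbb E|Z_t-Z_{t-1}|.$$
Summing over $t$ proves the claim. ∎

A *cut* is a marked step whose map is not injective. The cuts divide the steps into *blocks* $B=(a,a']$. Here $a$ is $0$ or a cut, and $a'$ is the next cut, or $\ell$ if there is none. The blocks are determined by $\omega$. Put $G_B=|Y_{a'}-Y_a|$.

**Claim 2.** $\mathbb E\sum_BG_B\le\Lambda_{d-1}(\mu+\delta)$.

*Proof.* Fix $\omega$. At a cut $t$, the state $X_t$ lies in the image of $F_t$, which has at most $d-1$ elements. After relabeling and padding these images, the chain observed at the cuts is a Markov chain on $d-1$ states with at most $\ell$ steps.

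Apply the induction hypothesis to this chain, with $v^\omega$ at the last cut as the terminal function. The blocks between consecutive cuts then contribute at most $(\Lambda_{d-1}-4)(\mu^\omega+\delta)$ in expectation.

At most two other blocks exist. Each contributes at most $2\mu^\omega$, since $Y$ is nonnegative with mean $\mu^\omega$. Add these bounds and average over $\omega$. ∎

A *jump* is an unmarked step $t$ with $X_t\ne\sigma_t(X_{t-1})$. Let $I_t$ be the indicator that $t$ is a jump, and put
$$H_B=\sum_{t\in B\text{ unmarked}}(I_t+c_t).$$

**Claim 3.** $\mathbb E\sum_{t\text{ unmarked}}|Y_t-Y_{t-1}|\le2\,\mathbb E\sum_BG_BH_B$.

*Proof.* Fix $\omega$, and take all expectations conditional on it. Let $t\in B=(a,a']$ be unmarked, and put $\Delta=Y_t-Y_{t-1}$.

Given $X_0,\dots,X_{t-1}$, the variable $\Delta$ has mean zero and takes a single value on the event $I_t=0$. Under this conditioning,
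$$\mathbb E[|\Delta|(1-I_t)]=\big|\mathbb E[\Delta(1-I_t)]\big|=\big|\mathbb E[\Delta I_t]\big|\le\mathbb E[|\Delta|I_t].$$
Averaging over $X_0,\dots,X_{t-1}$ and using the triangle inequality, we get
$$\mathbb E|\Delta|\le2\,\mathbb E[|Y_t-Y_a|I_t]+2\,\mathbb E[|Y_{t-1}-Y_a|I_t].$$

The process $(|Y_s-Y_a|)_{s\ge a}$ is a submartingale, and $I_t$ is known at time $t$. So the first expectation on the right is at most $\mathbb E[G_BI_t]$. By (1), the second is at most $c_t\,\mathbb E|Y_{t-1}-Y_a|\le c_t\,\mathbb EG_B$. Sum over $t$ and average over $\omega$. ∎

**Claim 4.** With probability at least $1-\delta/(2\ell)$, all blocks satisfy $H_B\le3\lambda$.

*Proof.* Here we do not condition on $\omega$. We expose the marks and maps in the order of time.

Given the past, step $t$ is a cut with probability $c_t/2$. By (1), it is a jump with probability at most $c_t/2$. No step is both. After any stopping time, the probability that a jump occurs before any cut is therefore at most $1/2$. Hence, for a fixed $a$, the probability that $\lambda$ jumps occur after $a$ before any cut is at most $2^{-\lambda}$.

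Next, let $t(a)$ be the first $t$ with $\sum_{a<s\le t}c_s>2\lambda$, if there is one. Suppose that a block starts at $a$ and that the sum of $c_s$ over its unmarked steps exceeds $2\lambda$. Then $(a,t(a)]$ contains no cut. This has probability
$$\prod_{a<s\le t(a)}(1-c_s/2)\le e^{-\lambda}\le2^{-\lambda}.$$

If $H_B>3\lambda$, then one of these two events occurs for the start $a$ of $B$. A union bound over $a\in\{0,\dots,\ell-1\}$ gives probability at most $2\ell\,2^{-\lambda}\le\delta/(2\ell)$. ∎

We always have $\sum_BG_BH_B\le2\ell$. Claims 2 and 4 therefore give
$$\mathbb E\sum_BG_BH_B\le3\lambda\Lambda_{d-1}(\mu+\delta)+\delta.$$
With Claims 1 and 3, we obtain
$$W\le12\lambda\Lambda_{d-1}(\mu+\delta)+4\delta\le(13\lambda\Lambda_{d-1}-4)(\mu+\delta).$$
The last step uses $\lambda\Lambda_{d-1}\ge8$. This completes the induction. ∎

### Proof of Lemma 3

Let the sequences be $(P_j,u_j)$ and $(\tilde P_j,\tilde u_j)$, for $j=1,\dots,\ell$. For $s\in[0,1]$, put
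$$P_j^s=(1-s)P_j+s\tilde P_j,\qquad u_j^s=(1-s)u_j+s\tilde u_j.$$
These are summaries. By closeness, each of their entries $y$ satisfies $|dy/ds|\le\eta y+\zeta$. The value of their product is
$$V(s)=\sum_{j=1}^\ell V_j(s),\qquad V_j(s)=bP_1^s\cdots P_{j-1}^su_j^s.$$

Fix $j$ and $s$. Consider the chain with initial distribution $b$, matrices $P_1^s,\dots,P_{j-1}^s$, and terminal function $\varphi=u_j^s/h$. Define $v_t$ and $Z_t$ as in the previous proof.

The rows of $\tilde P_t-P_t$ sum to zero. The contribution of the $t$-th matrix to $V_j'(s)$ can therefore be written as
$$h\sum_{x,y}\Pr(X_{t-1}=x)\,(\tilde P_t-P_t)(x,y)\,\big(v_t(y)-v_{t-1}(x)\big).$$
Its absolute value is at most $\eta h\,\mathbb E|Z_t-Z_{t-1}|+dh\zeta$. The contribution of $u_j^s$ has absolute value at most $\eta V_j(s)+\zeta$.

Apply Lemma 2 with $\delta/h^2$ in place of $\delta$. This is allowed because $2^\lambda\ge4h^4/\delta$. Since $\mu=V_j(s)/h$, we get
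$$|V_j'(s)|\le\eta\Lambda\big(V_j(s)+\delta/h\big)+dh^2\zeta+\eta V_j(s)+\zeta.$$
Sum over $j$ and use $dh^3\zeta+h\zeta\le\eta\delta$. This gives
$$|V'(s)|\le\eta(\Lambda+1)(V(s)+\delta)\le2\eta\Lambda(V(s)+\delta).$$
Integrating the derivative of $\ln(V(s)+\delta)$ over $[0,1]$ proves the lemma. ∎

## B Signatures and the Algorithm

### Proof of Lemma 1

For every $y\ge0$,
$$\mathrm{fl}(y)\le y\le(1+2^{-p})\,\mathrm{fl}(y)+2^{-q}.$$
This proves closeness for the entries that are not selected. A selected entry $y$ is at least $1/d$. It increases by at most $2^{-p}+d2^{-q}\le d2^{-p}y+d2^{-q}$, as required.

By induction on $\ell$, the signature of a segment of length $\ell$ has reward entries in $[0,\ell]$. On $[0,h]$, the function $\mathrm{fl}$ takes at most $1+(q+J+1)2^p$ values. A signature is determined by the $d$ selected positions and by $d^2$ such values. ∎

### Proof of Theorem 1

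Put $\eta=d2^{-p}$ and $\zeta=d2^{-q}$. The choices of $p$ and $q$ give
$$2\eta\Lambda\le\frac{\varepsilon}{4\lambda},\qquad\zeta=\eta2^{-\lambda-d}\le\frac{\eta\delta}{2dh^3}.$$

Split $\pi$ recursively as in Definition 3. Let $\mathcal F_j$ be the sequence of pieces after $j$ rounds, where pieces of length one are left unchanged. Then $\mathcal F_0=(\pi)$, and $\mathcal F_J$ consists of the single rules.

Let $V^{(j)}$ be the value of the exact product of the signatures of the pieces in $\mathcal F_j$. Thus $V^{(0)}=\hat V_\pi$. Put $V^{(J+1)}=V_\pi$.

For $j<J$, group the factors of $V^{(j+1)}$ according to the pieces of $\mathcal F_j$. The signature of each piece is either the product of its group or the rounding of that product. For $j=J$, each signature is the rounding of an exact one-stage summary. In both cases, Lemmas 1 and 3 apply and give
$$\left|\ln\frac{V^{(j)}+\delta}{V^{(j+1)}+\delta}\right|\le\frac{\varepsilon}{4\lambda}.$$
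Summing over $j=0,\dots,J$ and using $J+1\le\lambda$ proves the error bound.

We have $2^p\le16d\lambda\Lambda/\varepsilon$ and $q+J+1\le p+2\lambda+d$. Since $\lambda\ge2$, both are at most $(\lambda^d/\varepsilon)^{O(1)}$. Lemma 1 gives the stated bound on $L$.

No step used that the model is the same at all stages. ∎

### Proof of Theorem 2

**Correctness.** The signature of a segment depends only on the signatures of its halves, and any two segments can be concatenated. By induction, $Q_\ell$ contains exactly the signatures of the segments of length $\ell$. The pointers of each entry describe a segment with that signature.

The returned policy $\pi$ thus maximizes $\hat V_\pi$ over $\mathcal R^h$. By Theorem 1 and $e^{-x}\ge1-x$,
$$V^*\le U,\qquad V_\pi\ge(1-\varepsilon/4)^2U-\delta\ge(1-\varepsilon/2)U-\delta.\tag{2}$$

**Choice of $\delta$.** Form a graph on the extended states, with an edge wherever some rule gives a positive transition probability. Then $V^*>0$ exactly if a path with at most $h-1$ edges leads from the support of $b$ to a state where some rule has positive reward. We test this by breadth-first search. If there is no such path, we return a constant policy and $U=0$.

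Otherwise, a shortest such path has at most $d-1$ edges. A policy may use a different rule for each edge. Hence $V^*\ge\beta^{d+1}$, where $\beta$ is the smallest positive entry of $b$ and of the one-stage summaries.

We run Algorithm 1 with $\delta=\varepsilon\beta^{d+1}/2$. Then $\delta\le\varepsilon U/2$, and (2) gives $V_\pi\ge(1-\varepsilon)U$.

**Running time.** We have $\log(1/\beta)=O(N)$, so $\lambda=O(dN)$. Step 1 takes time $K(dN)^{O(1)}$. There are at most $2(J+1)$ tables. Each table after the first takes at most $L^2$ products, roundings and look-ups, on numbers with $O(p+q+J)$ bits. Step 3 evaluates at most $L$ entries. The bound on $L$ in Theorem 1 gives the stated total.

For sliding windows, $K$ is polynomial in $N$ when $d$ is fixed. Free clusters contribute an additional factor $\prod_im^{m|\mathcal O_i|}$, which is constant under the stated conditions. ∎

### Proof of Corollary 1

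1. Build a separate table for each of the $2h-1$ pieces in the recursive splitting of the horizon. Theorem 1 and (2) apply unchanged.

2. Let $v$ be the minimum cost. Theorem 1 gives $V_\pi+\delta\le e^{\varepsilon/2}(v+\delta)\le(1+\varepsilon)(v+\delta)$.

3. The case of optimal value zero is detected by graph search as above. Otherwise, the discounted optimum is at least $v_0=(\gamma\beta)^{d+1}$. Choose an integer $h$ with $\gamma^h/(1-\gamma)\le\varepsilon v_0/2$. Since $\gamma^h\le e^{-(1-\gamma)h}$, we can take $h$ of polynomial bit length.

   Add one absorbing extended state without reward, entered with probability $1-\gamma$ at each stage. Total rewards in the new system equal discounted rewards in the old one. The proof of Theorem 2 uses only $b$ and the one-stage summaries, so it applies with $d+1$ states and accuracy $\varepsilon/2$. Any continuation of the returned policy attains at least $(1-\varepsilon/2)^2\ge1-\varepsilon$ times the optimum.

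4. Fix the order in which Algorithm 1 processes entries. The policies stored in $Q_h$ then depend on the model only through the signatures of the $K$ rules. The count in Lemma 1 covers all models at once, so there are at most $L^K$ possibilities. Each contributes at most $L$ policies to the list, and (2) gives the guarantee. ∎

## C Lower Bounds

### The Construction

We are given a finite set of *items*. Each item $e$ has a vector $y(e)$ of $w$ positive integers. We are also given a target vector $y^*$ of $w$ positive integers, an integer $M$ bounding all these entries, and a rational $\kappa\in(0,1]$.

A sequence of items $e_1,\dots,e_\ell$ may be empty and may contain repetitions. Its *penalty* is
$$\psi=\kappa\sum_{j=1}^w\Big(x_j+\frac1{x_j}\Big),\qquad\text{where }x_j=\frac{y_j(e_1)\cdots y_j(e_\ell)}{y_j^*}.$$

The model has $2w+4$ states: *goal*, *trap*, *idle*, and $2w+1$ *tracks*, named $0$ and $(j,\pm)$. The initial state is a uniformly random track. Goal and trap are absorbing. The reward is $1$ in goal and $0$ elsewhere. The actions are the items and *test*.

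- Under item $e$, track $0$ is kept with probability $1/M$, and track $(j,\pm)$ is kept with probability $y_j(e)^{\pm1}/M$. Otherwise the state becomes idle. The idle state stays idle.
- Under test, track $0$ moves to goal with probability $1/M$, and track $(j,\pm)$ moves to trap with probability $\kappa(y_j^*)^{\mp1}/M$. Otherwise, and always from idle, the state becomes a uniformly random track.

**Lemma 4.** *If every sequence has penalty at least $\psi_0$, then $V^*\le h/(1+\psi_0)$. If some sequence of $\ell$ items has penalty $\psi_1$, then*
$$V^*\ge\frac h{1+\psi_1}-(\ell+1)(2w+1)M^{\ell+1}.$$

*Proof.* A policy is a fixed sequence of actions. Divide it into rounds, each ending with a test. Actions after the last test cause no absorption.

Given that no absorption has occurred, a round starts in a uniformly random track. A round with $\ell$ items and penalty $\psi$ then reaches goal with probability $g=M^{-\ell-1}/(2w+1)$, and trap with probability $\psi g$.

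If all penalties are at least $\psi_0$, then $\Pr(\text{trap})\ge\psi_0\Pr(\text{goal})$. Hence $\Pr(\text{goal})\le1/(1+\psi_0)$, which gives the first bound.

For the second bound, repeat the given round forever. The goal is reached with probability $1/(1+\psi_1)$, and the absorption time $\tau$ has mean at most $(\ell+1)/g$. The reward in the first $h$ stages is at least $h\,\mathbf 1(\text{goal is reached})-\tau$. Taking expectations completes the proof. ∎

### Proof of Theorem 3, Part 1

We reduce from Exact Cover by 3-Sets, which is NP-complete [Garey and Johnson, 1979]. Let the universe have $3\ell$ elements, and identify them with the first $3\ell$ primes.

Take $w=1$ and $\kappa=1$, so the model has six states. Each given triple is an item, and its number is the product of its primes. Let $y^*=M$ be the product of all $3\ell$ primes. Put
$$\xi=\frac1{M(M+1)},\qquad h=\frac{72(\ell+1)M^{\ell+1}}{\xi},\qquad\varepsilon=\frac{\xi}{10}.$$
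All these numbers have polynomial bit length.

By unique factorization, a sequence has product $M$ exactly if it is an exact cover. Such a sequence has $\ell$ items and penalty $2$. A sequence with product $z\ne M$ has penalty
$$2+\frac{(z-M)^2}{zM}\ge2+\xi.$$

If a cover exists, Lemma 4 gives $V^*\ge\frac h3(1-\xi/8)$. Otherwise it gives $V^*\le h/(3+\xi)\le\frac h3(1-\xi/4)$. Any valid output satisfies $V^*\le U\le V^*/(1-\varepsilon)$. Since $1-\xi/4<(1-\varepsilon)(1-\xi/8)$, the number $U$ distinguishes the two cases. ∎

### Proof of Theorem 3, Part 2

In 1-in-3-SAT, each clause has three literals, of which exactly one must be true. Let $\nu$ be the number of variables plus clauses. Under ETH, there is $c_0>0$ such that this problem cannot be solved in time $O(2^{c_0\nu})$. This follows from the sparsification lemma [Impagliazzo et al., 2001] and the linear-size reduction from 3-SAT [Schaefer, 1978].

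**Encoding.** Given a large fixed $d$, choose $m$ with $4m+4\le d\le4m+7$. Divide the variables into $m$ groups and the clauses into $m$ groups, each of size at most $\lceil\nu/m\rceil$.

An item is an assignment to one group of variables. We associate with it a vector $z(e)$ of $2m$ nonnegative integers:

- The first $m$ coordinates form the indicator vector of its variable group.
- Coordinate $m+j$ has one base-4 digit for each clause in clause group $j$. This digit counts the literals of the clause that $e$ makes true.

The target $z^*$ has ones in its first $m$ coordinates, and every clause digit equal to one. All entries are at most $B=4^{\lceil\nu/m\rceil}$.

Suppose that the vectors of a sequence sum to $z^*$. The first $m$ coordinates force exactly one item from each group. Each digit sum is then at most three, so there are no carries. The sequence is therefore a solution of the formula. Conversely, every solution gives such a sequence, of length $m$.

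**The gap.** Apply the construction with
$$w=2m,\quad y_j(e)=(400m)^{z_j(e)},\quad y_j^*=(400m)^{z_j^*},\quad M=(400m)^B,\quad\kappa=\frac1{40m}.$$
Add unreachable states to obtain exactly $d$ states, and put $h=11(m+1)(4m+1)M^{m+1}$.

A sequence summing to $z^*$ has penalty $1/10$. For any other sequence, some $x_j$ or $1/x_j$ is at least $400m$, so its penalty is at least $10$. By Lemma 4, we have $V^*\ge9h/11$ if the formula has a solution, and $V^*\le h/11$ otherwise. The output $U$ for $\varepsilon=1/2$ distinguishes these cases.

**Size.** For fixed $m$, there are $O(2^{\nu/m})$ items. The horizon and all probabilities have $O(4^{\nu/m})$ bits. Thus $N=O(2^{3\nu/m})$, and the construction takes time $O(2^{c_1\nu/m})$ for an absolute constant $c_1$.

Since $d\le11m$, an algorithm with running time $O(N^{cd})$ would decide the formula in time $O(2^{c_1\nu/m}+2^{33c\nu})$. For $c=c_0/33$ and $m\ge c_1/c_0$, this contradicts ETH. ∎
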